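# A short proof of the Tracy–Widom limits for community numbers in partial networks

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhu, Han and Yang test the number of communities $K$ of a stochastic block model from the part of the network visible to one individual. Their main theorem gives Tracy–Widom limits for three spectral statistics when $K=O(n^{1/6-\tau})$. The difficulty is that estimating the connection probabilities perturbs the residual matrix by much more than the Tracy–Widom scale. We remove this perturbation with one matrix inequality and one first-moment bound, treating the square and rectangular blocks together. Beyond the Tracy–Widom law for independent entries, the only result quoted is Talagrand's concentration inequality. The proof needs only $K^2\log n=o(n^{1/3})$, and it also yields asymptotic independence and consistency of the sequential estimator.

*Key words and phrases:* Partial network, relative perturbation bound, stochastic block model, Tracy–Widom distribution.

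## 1. Introduction

Most methods of community detection take the number of communities $K$ as an input. Under the stochastic block model (SBM, Holland et al., 1983), this number can be chosen by cross-validation (Chen and Lei, 2018), by penalized likelihood (Wang and Bickel, 2017), or by testing

$$H_0:K=K_0\quad\text{against}\quad H_1:K>K_0 \tag{1.1}$$

for $K_0=1,2,\ldots$. Bickel and Sarkar (2016) tested $K_0=1$ with the largest eigenvalue of a standardized adjacency matrix. Lei (2016) extended the test to $K=O(n^{1/6-\tau})$, and Hu et al. (2026) refined Lei's argument to reach $K=o(n^{1/6})$ under an additional balance condition. Watanabe and Suzuki (2021) treated rectangular matrices with a fixed number of blocks.

These tests require a fully observed matrix. In the framework of Han et al. (2024), one sees only the edges within two steps of a given individual. For this framework, Zhu, Han and Yang (in press; ZHY hereafter) built a test of (1.1) from the two extreme eigenvalues of a square block and the largest singular value of a rectangular block. Their Theorem 1 states that all three have Tracy–Widom limits under $H_0$. This paper gives a short proof of that theorem.

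If the connection probabilities were known, the limits would be instances of edge universality (Erdős et al., 2012; Pillai and Yin, 2014; Schnelli and Xu, 2022, 2023). Estimating them adds a data-dependent perturbation of norm $O_p(Kn^{-1/2})$, whereas the eigenvalues fluctuate on the scale $n^{-2/3}$. The substance of the theorem is that this perturbation is nevertheless negligible.

The established way to show this, due to Bickel and Sarkar (2016) and Lei (2016), expands the perturbed quadratic form in the eigenvectors of the unperturbed matrix. It needs isotropic delocalization of those eigenvectors and a count of the eigenvalues near the edge. Both come from local laws (Erdős et al., 2012; Bloemendal et al., 2014), and a rectangular block needs its own versions of them. Our proof dispenses with both inputs and with the expansion. They are replaced by two lemmas, proved here in full, that apply to the two blocks at once. We quote edge universality only for matrices with independent entries, and we use no lemma of ZHY. Their proofs are in a separate supplement that we could not examine in full, so this comparison of methods refers to the argument just described.

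Several ingredients have precedents:

- Splitting the estimation error into a low-rank part and a small remainder follows Lei (2016); see also Hu et al. (2026).
- The insensitivity of the edge to weak low-rank perturbations is known as eigenvalue sticking (Benaych-Georges et al., 2011; Knowles and Yin, 2013).
- Lemma 1 is a relative perturbation bound of the kind used by Barlow and Demmel (1990) and Demmel and Veselić (1992).
- Lemma 2 is a weak, one-sided form of the isotropic law outside the spectrum (Knowles and Yin, 2013; Bloemendal et al., 2014). Its proof combines the classical leave-one-out method (e.g., Bai et al., 2007; Louart, 2022) with Talagrand's inequality, applied as in Alon et al. (2002) and Tao and Vu (2011).

Our contribution is to show that this weak bound, at a single real point, is enough, and that it has a short direct proof.

Section 2 describes the test and states the two lemmas. Section 3 states the theorems, and Section 4 discusses their scope. Complete proofs follow in the Supplementary Material.

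**Notations.** We write $\lambda_1$ and $\lambda_{\min}$ for the largest and smallest eigenvalues, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The relation $\mathbf X\preceq\mathbf Y$ means that $\mathbf Y-\mathbf X$ is positive semidefinite. A median is denoted by $\operatorname{med}$, an indicator by $\mathbb I$, and the Tracy–Widom law of index one by $TW_1$. Positive constants $c,C$ may change from line to line and depend only on the constants in the hypotheses. Dimensions are always taken sufficiently large.

## 2. Methodology

### 2.1 Setup: partial adjacency matrix and residual matrices

The nodes $0,1,\ldots,n$ have deterministic labels $g_i\in\{1,\ldots,K\}$. The edge indicators $a_{ij}=a_{ji}$, $i<j$, are independent Bernoulli variables with means $P_{g_ig_j}$, where $\mathbf P$ is symmetric, and $a_{ii}=0$. Node $0$ is the individual of interest. Put

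$$\mathcal N=\{i:a_{0i}=1\},\qquad \mathcal N^c=\{1,\ldots,n\}\setminus\mathcal N,\qquad n_1=|\mathcal N|,\qquad m=n-n_1 .$$

For $1\le i,j\le n$, we observe $B_{ij}=a_{ij}$ whenever $i\in\mathcal N$ or $j\in\mathcal N$.

Let $\widehat{\mathbf g}$ be an estimate of $\mathbf g=(g_1,\ldots,g_n)^T$ with $K_0$ labels. As in equation (2.7) of ZHY, form the block averages

$$\overline P_{kl}=\frac1{|\chi_{kl}|}\sum_{(i,j)\in\chi_{kl}}B_{ij},\qquad \chi_{kl}=\{(i,j):i\in\mathcal N,\ 1\le j\le n,\ \widehat g_i=k,\ \widehat g_j=l\}.$$

A symmetric residual matrix requires a symmetric estimate, so we let $\widehat P_{kl}=\widehat P_{lk}$ be any value between $\overline P_{kl}$ and $\overline P_{lk}$. This covers pooling the two, averaging them, or keeping one of them.

Define the $n\times n$ matrices $\mathbf M=(P_{g_ig_j})$ and $\widehat{\mathbf M}=(\widehat P_{\widehat g_i\widehat g_j})$, and let $v(p)=\sqrt{p(1-p)}$. For observed pairs $i\ne j$, set

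$$\widetilde B^*_{ij}=\frac{B_{ij}-M_{ij}}{\sqrt{n_1-1}\,v(M_{ij})},\qquad \widetilde B_{ij}=\frac{B_{ij}-\widehat M_{ij}}{\sqrt{n_1-1}\,v(\widehat M_{ij})}, \tag{2.1}$$

and set all other entries to zero. The subscripts $11$ and $12$ on a matrix denote its blocks $\mathcal N\times\mathcal N$ and $\mathcal N\times\mathcal N^c$.

### 2.2 Test statistic and estimation algorithm

The three statistics of ZHY are

$$T_{11}=n_1^{2/3}\big(\lambda_1(\widetilde{\mathbf B}_{11})-2\big),\qquad T_{12}=n_1^{2/3}\big(-\lambda_{\min}(\widetilde{\mathbf B}_{11})-2\big),\qquad T_2=\frac{\lambda_1(\widetilde{\mathbf B}_{12}^T\widetilde{\mathbf B}_{12})-\mu_{nm}}{\sigma_{nm}},$$

where

$$\mu_{nm}=\Big(1+\frac{\sqrt m}{\sqrt{n_1-1}}\Big)^2,\qquad \sigma_{nm}=\frac{\sqrt{n_1-1}+\sqrt m}{n_1-1}\Big(\frac1{\sqrt{n_1-1}}+\frac1{\sqrt m}\Big)^{1/3}.$$

The oracle statistics $T_{11}^*,T_{12}^*,T_2^*$ are defined in the same way from $\widetilde{\mathbf B}^*$.

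The test rejects for large values of $T=|T_2|+\max\{|T_{11}|,|T_{12}|\}$. We put $T=\infty$ if a denominator above vanishes. The sequential estimator $\widehat K$ is the first $K_0\le K_{\max}$ at which $T$ falls below a threshold $t_n$.

### 2.3 Motivation and two lemmas

Each oracle statistic is a function of the largest eigenvalue of one of the matrices

$$\widetilde{\mathbf B}^*_{11},\qquad-\widetilde{\mathbf B}^*_{11},\qquad\begin{pmatrix}\mathbf 0&\widetilde{\mathbf B}^*_{12}\\(\widetilde{\mathbf B}^*_{12})^T&\mathbf 0\end{pmatrix}. \tag{2.2}$$

Call this matrix $\mathbf H$. Up to a small remainder, estimation adds to $\mathbf H$ a block-constant matrix $\mathbf D$. Weyl's inequality compares $\mathbf D$ with the identity, which is too crude. We compare it instead with $z\mathbf I-\mathbf H$, for $z$ just above the spectrum. This gains the small factor $z-\lambda_1(\mathbf H)$.

**Lemma 1.** *Let $\mathbf H$ and $\mathbf D$ be symmetric, and let $\mathbf Q$ be an orthogonal projection with $\mathbf D=\mathbf{QDQ}$. Let $z>\lambda_1(\mathbf H)$ and $\theta=\operatorname{tr}\{\mathbf Q(z\mathbf I-\mathbf H)^{-1}\}$. If $\theta\|\mathbf D\|\le1$, then*

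$$|\lambda_1(\mathbf H+\mathbf D)-\lambda_1(\mathbf H)|\le\theta\,\|\mathbf D\|\,\big(z-\lambda_1(\mathbf H)\big).$$

It remains to bound $\theta$. We do so for a class of matrices that includes all three in (2.2).

**Definition 1.** A sequence of symmetric $N\times N$ random matrices $\mathbf H$ is *flat* if there are a constant $b$, numbers $s=s_N$, and deterministic sets $V_1,V_2$ with the following properties.

1. Either $V_1=V_2=\{1,\ldots,N\}$, or $V_1,V_2$ partition $\{1,\ldots,N\}$. Moreover, $s\min\{|V_1|,|V_2|\}\ge1/b$.
2. The entries above the diagonal are independent and centered, with $|H_{ij}|\le b/\sqrt N$.
3. If $i\ne j$ and $(i,j)\in(V_1\times V_2)\cup(V_2\times V_1)$, then $\mathbb EH_{ij}^2=s$. All other entries vanish.
4. $\mathbb P(\|\mathbf H\|\le b)\to1$.

**Lemma 2.** *Let $\mathbf H$ be flat, $\eta=N^{-1/2}\log N$ and $z=\operatorname{med}\lambda_1(\mathbf H)+2\eta$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le1/N$ on which $\eta\le z-\lambda_1(\mathbf H)\le3\eta$, and such that every deterministic unit vector $\mathbf u$ satisfies*

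$$\mathbb E\big[\mathbf u^T(z\mathbf I-\mathbf H)^{-1}\mathbf u\;\mathbb I(\mathcal E)\big]\le C.$$

Together the lemmas give the following bound, in which $\mathbf D$ may depend on $\mathbf H$ in any way.

**Proposition 1.** *Let $\mathbf H$ be flat, and let $\mathbf Q$ be a deterministic orthogonal projection of rank at most $r_N$. Let $\mathbf D=\mathbf{QDQ}$ be a symmetric random matrix with $\|\mathbf D\|=O_p(d_N)$, where $r_Nd_N\to0$. Then*

$$\lambda_1(\mathbf H+\mathbf D)-\lambda_1(\mathbf H)=O_p\big(r_Nd_NN^{-1/2}\log N\big).$$

We shall take $r_N=2K$ and $d_N=K/\sqrt n$, so that the eigenvalue moves by $O_p(K^2n^{-1}\log n)$.

## 3. Asymptotic properties

The assumptions are those of ZHY. The quantities $K$, $\mathbf P$ and $\mathbf g$ may depend on $n$, and $\nu_k$ denotes the number of nodes among $1,\ldots,n$ in community $k$.

**Assumption 1.** *The ratio $\gamma_n=\mathbb En_1/n$ converges to some $\gamma\in(0,1)$.*

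**Assumption 2.** *There are constants $p_0,c_0>0$ such that $p_0\le P_{kl}\le1-p_0$ and $\nu_k\ge c_0n/K$ for all $k,l$.*

**Assumption 3.** *When $K_0=K$, we have $\mathbb P(\widehat{\mathbf g}=\mathbf g)\to1$, with equality understood up to a permutation of labels.*

Our growth condition is

$$K^2\log n=o(n^{1/3}). \tag{3.1}$$

It holds whenever $K=O(n^{1/6-\tau})$ for some $\tau>0$, so the next result contains Theorem 1 of ZHY.

**Theorem 1.** *(Asymptotic null distributions) Let Assumptions 1–3 and (3.1) hold, and let $K_0=K$. Then each of $T_{11}-T_{11}^*$, $T_{12}-T_{12}^*$ and $T_2-T_2^*$ is $O_p(K^2n^{-1/3}\log n)$, and*

$$T_{11}\xrightarrow{d}TW_1,\qquad T_{12}\xrightarrow{d}TW_1,\qquad T_2\xrightarrow{d}TW_1.$$

Under the same growth condition, the conclusions of Theorems 2 and 4 of ZHY follow quickly.

**Theorem 2.** *(Asymptotic independence) Under the conditions of Theorem 1, for all real $x,y,t$,*

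$$\mathbb P(T_{11}\le x,\,T_{12}\le y,\,T_2\le t)-\mathbb P(T_{11}\le x,\,T_{12}\le y)\,\mathbb P(T_2\le t)\to0.$$

**Theorem 3.** *(Consistent estimator) Let Assumptions 1–3 and (3.1) hold. Suppose that any two rows of $\mathbf P$ are at $\ell_\infty$ distance at least a constant $\delta>0$. If $K_{\max}\ge K$, $t_n\to\infty$ and $t_n=O(n^{5/6})$, then $\mathbb P(\widehat K=K)\to1$.*

The power bound for the rectangular block in Theorem 3 of ZHY is not needed for these results, and we do not reprove it.

## 4. Discussion

The proof of Theorem 1 uses the block averages only through the mean-square bound (S.6). It therefore also covers estimators that omit the diagonal pairs or use only pairs inside $\mathcal N$. For $T_2$, the estimate need not be symmetrized. Taking $\mathcal N$ to be the whole node set and keeping only the square block gives a proof of Theorem 3.1 of Lei (2016).

The logarithm in (3.1) comes from the concentration step, and we do not claim that (3.1) is sharp. That step uses the bound $|H_{ij}|\le b/\sqrt N$, so sparse networks are not covered.

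## Supplementary Material

### S1. Preliminaries in random matrix theory

We quote two results.

**Fact 1** (Talagrand, 1996, Theorem 6.6). *Let $\boldsymbol\xi$ have independent coordinates in $[-a,a]$, and let $f$ be convex and $\ell$-Lipschitz in the Euclidean norm. Then, for $t>0$,*

$$\mathbb P\big(|f(\boldsymbol\xi)-\operatorname{med}f(\boldsymbol\xi)|\ge t\big)\le4\exp\{-t^2/(16a^2\ell^2)\}.$$

Integrating this bound gives $\mathbb E(f-\operatorname{med}f)^2\le64a^2\ell^2$. For $f\ge0$, the triangle inequality in $L^2$ then gives

$$\big|(\mathbb Ef^2)^{1/2}-\operatorname{med}f\big|\le8a\ell. \tag{S.1}$$

**Fact 2** (Schnelli and Xu, 2022, Theorem 1.3; 2023, Theorem 1.2; numbered as in the arXiv versions).

*(a) Let $\mathbf X$ be real symmetric of size $N$ with zero diagonal. Suppose that its entries above the diagonal are independent, centered, uniformly bounded and of variance one. Then $N^{2/3}(\lambda_1(\mathbf X/\sqrt N)-2)\xrightarrow{d}TW_1$.*

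*(b) Let $\mathbf Y$ be a real $N_1\times N_2$ matrix with independent, centered, uniformly bounded entries of variance one, where $N_1/N_2$ has a limit in $(0,\infty)$. Then*

$$\frac{\lambda_1(\mathbf Y^T\mathbf Y)-(\sqrt{N_1}+\sqrt{N_2})^2}{(\sqrt{N_1}+\sqrt{N_2})(N_1^{-1/2}+N_2^{-1/2})^{1/3}}\xrightarrow{d}TW_1.$$

The entries need not be identically distributed, and the limiting ratio in (b) may equal one.

### S2. Proofs of Lemmas 1 and 2 and Proposition 1

**Proof of Lemma 1.** Put $\mathbf G=(z\mathbf I-\mathbf H)^{-1}$. The matrix $\mathbf G^{1/2}\mathbf Q\mathbf G^{1/2}$ is positive semidefinite with trace $\theta$, so it is at most $\theta\mathbf I$. Equivalently, $\mathbf Q\preceq\theta(z\mathbf I-\mathbf H)$. Since $\pm\mathbf D\preceq\|\mathbf D\|\mathbf Q$, we obtain, with $\varepsilon=\theta\|\mathbf D\|\le1$,

$$(1-\varepsilon)(z\mathbf I-\mathbf H)\preceq z\mathbf I-\mathbf H-\mathbf D\preceq(1+\varepsilon)(z\mathbf I-\mathbf H).$$

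Comparing smallest eigenvalues proves the lemma. ∎

**Proof of Lemma 2.** Flatness gives $z\le b+1$ and $s\le b^2/N$.

Let $\mathbf h_i$ be the $i$th column of $\mathbf H$, and let $\mathbf H^{(i)}$ be $\mathbf H$ with row and column $i$ deleted. If $\lambda_1(\mathbf H^{(i)})\le z-\eta$, let $\mathbf G^{(i)}$ be $(z\mathbf I-\mathbf H^{(i)})^{-1}$ with a zero row and column inserted at position $i$. Otherwise let $\mathbf G^{(i)}=\mathbf 0$. Thus $\mathbf G^{(i)}$ is independent of $\mathbf h_i$, and $\mathbf 0\preceq\mathbf G^{(i)}\preceq\eta^{-1}\mathbf I$ always. Define

$$q_i=\mathbf h_i^T\mathbf G^{(i)}\mathbf h_i,\qquad\bar q_i=\mathbb E(q_i\mid\mathbf H^{(i)}).$$

For $i\in V_1$ we have $\bar q_i=s\sum_{j\in V_2}G^{(i)}_{jj}$, and likewise with $V_1,V_2$ exchanged.

*Step 1: the event.* Let $\mathcal E$ be the event that

$$|\lambda_1(\mathbf H)-\operatorname{med}\lambda_1(\mathbf H)|\le\eta\qquad\text{and}\qquad\max_i|\sqrt{q_i}-\sqrt{\bar q_i}|\le\sqrt\eta .$$

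The eigenvalue $\lambda_1(\mathbf H)$ is a convex, $\sqrt2$-Lipschitz function of the entries above the diagonal. Given $\mathbf H^{(i)}$, the quantity $\sqrt{q_i}=\|(\mathbf G^{(i)})^{1/2}\mathbf h_i\|$ is a convex, $\eta^{-1/2}$-Lipschitz function of $\mathbf h_i$. With $a=b/\sqrt N$, the permitted deviation is in both cases at least $c\,a\ell\log N$. Fact 1 and (S.1) therefore give

$$\mathbb P(\mathcal E^c)\le4(N+1)e^{-c\log^2N}\le1/N.$$

On $\mathcal E$ we have $\eta\le z-\lambda_1(\mathbf H)\le3\eta$ and $\lambda_1(\mathbf H^{(i)})\le\lambda_1(\mathbf H)\le z-\eta$. So $\mathbf G=(z\mathbf I-\mathbf H)^{-1}$ is positive definite with norm at most $1/\eta$. Writing $\mathbf e_i$ for the $i$th coordinate vector, block inversion gives

$$\mathbf G=\mathbf G^{(i)}+\frac{(\mathbf e_i+\mathbf G^{(i)}\mathbf h_i)(\mathbf e_i+\mathbf G^{(i)}\mathbf h_i)^T}{z-q_i},\qquad z-q_i=\frac1{G_{ii}}>0. \tag{S.2}$$

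In particular $q_i<z\le b+1$. The definition of $\mathcal E$ then yields

$$\max_i|q_i-\bar q_i|\le C\sqrt\eta\quad\text{on }\mathcal E. \tag{S.3}$$

*Step 2: on $\mathcal E$, every $z-\bar q_i$ is bounded below.* Let $\phi_1=s\sum_{j\in V_1}G_{jj}$ and $\phi_2=s\sum_{j\in V_2}G_{jj}$. By (S.2), the matrix $\mathbf G-\mathbf G^{(i)}$ has rank one and lies between $\mathbf 0$ and $\mathbf G$, so its trace is at most $1/\eta$. Hence $0\le\phi_2-\bar q_i\le s/\eta\le C\eta$ for $i\in V_1$. Together with (S.2) and (S.3), this gives

$$0<1/G_{ii}\le z-\phi_2+C\sqrt\eta\qquad(i\in V_1), \tag{S.4}$$

and the same holds with the indices $1,2$ exchanged.

Positivity in these two inequalities shows that $\phi_1,\phi_2\le b+2$. Since $s|V_1|\ge1/b$, some $i\in V_1$ then has $G_{ii}\le b(b+2)$. Using this index in (S.4), we get

$$z-\phi_2\ge\kappa:=\frac1{2b(b+2)}.$$

Therefore $z-\bar q_i\ge z-\phi_2\ge\kappa$ for every $i\in V_1$. By symmetry, $z-\bar q_i\ge\kappa$ for every $i\in V_2$ as well.

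*Step 3: the first moment.* On the whole probability space, define

$$w_i=\frac1{\max\{z-\bar q_i,\kappa\}},\qquad L=\sum_iw_iu_i\big(u_i+\mathbf h_i^T\mathbf G^{(i)}\mathbf u\big).$$

The vector $\mathbf h_i$ is centered and independent of $(w_i,\mathbf G^{(i)})$, so $\mathbb EL=\sum_iu_i^2\,\mathbb Ew_i\le1/\kappa$. Also $\|\mathbf h_i\|\le b$, so $|L|\le\kappa^{-1}(1+b\sqrt N/\eta)\le CN$. It follows that

$$\mathbb E[L\,\mathbb I(\mathcal E)]\le1/\kappa+CN\,\mathbb P(\mathcal E^c)\le C. \tag{S.5}$$

Now work on $\mathcal E$ and put $X=\mathbf u^T\mathbf G\mathbf u$. Row $i$ of (S.2) gives $u_i+\mathbf h_i^T\mathbf G^{(i)}\mathbf u=(z-q_i)(\mathbf G\mathbf u)_i$, and Step 2 gives $w_i(z-\bar q_i)=1$. By (S.3), the Cauchy–Schwarz inequality and $\eta\mathbf G^2\preceq\mathbf G$,

$$|L-X|=\Big|\sum_iw_i(\bar q_i-q_i)\,u_i(\mathbf G\mathbf u)_i\Big|\le C\sqrt\eta\,\|\mathbf G\mathbf u\|\le C\sqrt X\le\frac{X+C^2}2 .$$

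Thus $X\le2L+C^2$ on $\mathcal E$, and (S.5) completes the proof. ∎

**Proof of Proposition 1.** Take $z$ and $\mathcal E$ from Lemma 2. Summing its bound over an orthonormal basis of the range of $\mathbf Q$ gives $\mathbb E[\theta\,\mathbb I(\mathcal E)]\le Cr_N$. By Markov's inequality, $\theta\|\mathbf D\|\,\mathbb I(\mathcal E)=O_p(r_Nd_N)=o_p(1)$. Lemma 1 therefore applies with probability tending to one, and it bounds the change in $\lambda_1$ by $3\eta\theta\|\mathbf D\|$. ∎

### S3. Proof of Theorem 1

*Step 1: fixing the labels and the neighborhood.* By Assumption 3, after renaming labels and changing the estimators on an event of vanishing probability, we may suppose that $\widehat{\mathbf g}=\mathbf g$ always. We do not condition on correct recovery.

Call $\mathcal N$ *typical* if $|n_1/n-\gamma_n|\le n^{-1/4}$ and $\mathcal N$ contains at least $p_0\nu_k/2$ members of each community $k$. By Chebyshev's inequality, this fails with probability at most

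$$n^{-1/2}+\sum_k(p_0^2\nu_k)^{-1}\le n^{-1/2}+CK^2/n\to0.$$

The edges among $1,\ldots,n$ are independent of $\mathcal N$. We prove the theorem conditionally, along an arbitrary deterministic sequence of typical sets. Because the sequence is arbitrary, the conclusions hold uniformly over typical sets, and averaging over $\mathcal N$ gives the unconditional statement. From now on $n_1/n\to\gamma$ and $m/n\to1-\gamma$.

*Step 2: the oracle statistics.* Apply Fact 2(a) to $\pm\sqrt{n_1-1}\,\widetilde{\mathbf B}^*_{11}$ and Fact 2(b) to $\sqrt{n_1-1}\,\widetilde{\mathbf B}^*_{12}$. Replacing $n_1$ by $n_1-1$ in the centering and scaling changes each standardized statistic by $O_p(n^{-1/3})$. Hence $T_{11}^*$, $T_{12}^*$ and $T_2^*$ converge in distribution to $TW_1$.

In particular, the norms of both oracle blocks converge in probability to constants. The three matrices in (2.2) are therefore flat, with $s=1/(n_1-1)$ and $N\in\{n_1,n\}$.

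*Step 3: the estimation error.* We have $|\chi_{kl}|\ge p_0\nu_k\nu_l/2$. Each edge occurs at most twice in $\overline P_{kl}$, so $\operatorname{Var}(\overline P_{kl})\le1/(2|\chi_{kl}|)$. Bias arises only from the diagonal pairs when $k=l$, and it is at most $1/\nu_k$. Since $\widehat P_{kl}$ lies between $\overline P_{kl}$ and $\overline P_{lk}$,

$$\mathbb E(\widehat P_{kl}-P_{kl})^2\le\frac C{\nu_k\nu_l}. \tag{S.6}$$

Summing over $k,l$, with and without the weights $\nu_k\nu_l$, gives

$$\|\widehat{\mathbf M}-\mathbf M\|_F=O_p(K),\qquad\|\widehat{\mathbf P}-\mathbf P\|_F=O_p(K^2/n). \tag{S.7}$$

With probability tending to one, all $\widehat P_{kl}$ thus lie in $[p_0/2,1-p_0/2]$, where $1/v$ is bounded and Lipschitz.

*Step 4: isolating the low-rank part.* Define

$$D_{ij}=\frac{M_{ij}-\widehat M_{ij}}{\sqrt{n_1-1}\,v(\widehat M_{ij})}\quad(1\le i,j\le n),\qquad\rho_{kl}=\frac{v(P_{kl})}{v(\widehat P_{kl})}-1\quad(1\le k,l\le K).$$

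By (S.7), $\|\mathbf D\|_F=O_p(K/\sqrt n)$, while $\|\boldsymbol\rho\|_F$ and $\max_i|D_{ii}|$ are $O_p(K^2/n)$. For $i\in\mathcal N$ and every $j$, (2.1) gives

$$\widetilde B_{ij}=\widetilde B^*_{ij}+D_{ij}+\rho_{g_ig_j}\widetilde B^*_{ij}-D_{ii}\,\mathbb I(i=j).$$

To bound the third term, let $\mathbf Z$ be either oracle block. For unit vectors $\mathbf x,\mathbf y$, let $\mathbf x_k,\mathbf y_k$ be obtained by zeroing the coordinates outside community $k$. The Cauchy–Schwarz inequality gives

$$\Big|\sum_{k,l}\rho_{kl}\,\mathbf x_k^T\mathbf Z\mathbf y_l\Big|\le\|\mathbf Z\|\sum_{k,l}|\rho_{kl}|\,\|\mathbf x_k\|\,\|\mathbf y_l\|\le\|\mathbf Z\|\,\|\boldsymbol\rho\|_F .$$

Consequently,

$$\|\widetilde{\mathbf B}_{1a}-\widetilde{\mathbf B}^*_{1a}-\mathbf D_{1a}\|=O_p(K^2/n),\qquad a=1,2. \tag{S.8}$$

*Step 5: conclusion.* Perturb the three matrices in (2.2), respectively, by

$$\mathbf D_{11},\qquad-\mathbf D_{11},\qquad\begin{pmatrix}\mathbf 0&\mathbf D_{12}\\\mathbf D_{12}^T&\mathbf 0\end{pmatrix}.$$

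Since $D_{ij}$ depends only on $(g_i,g_j)$, the range of each perturbation lies in a deterministic subspace of dimension at most $2K$. This subspace is spanned by indicator vectors of communities intersected with $\mathcal N$ or with $\mathcal N^c$. Proposition 1 applies with $r_N=2K$ and $d_N=K/\sqrt n$, because $K^2/\sqrt n\to0$.

Combining it with (S.8) and Weyl's inequality shows that

$$\lambda_1(\widetilde{\mathbf B}_{11}),\qquad\lambda_{\min}(\widetilde{\mathbf B}_{11}),\qquad\|\widetilde{\mathbf B}_{12}\|$$

differ from their oracle versions by $O_p(K^2n^{-1}\log n)$. The same is true of $\lambda_1(\widetilde{\mathbf B}_{12}^T\widetilde{\mathbf B}_{12})=\|\widetilde{\mathbf B}_{12}\|^2$, since $\|\widetilde{\mathbf B}^*_{12}\|=O_p(1)$.

Both $n_1^{2/3}$ and $1/\sigma_{nm}$ are of order $n^{2/3}$. Each statistic thus differs from its oracle version by $O_p(K^2n^{-1/3}\log n)$, which is $o_p(1)$ by (3.1). Step 2 and Slutsky's theorem finish the proof. ∎

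### S4. Proof of Theorem 2

Let $F$ be the distribution function of $TW_1$. Given $\mathcal N$, the pair $(T_{11}^*,T_{12}^*)$ and the variable $T_2^*$ depend on disjoint sets of edges, so they are independent. By Steps 1 and 2 of Section S3, $\mathbb P(T_2^*\le t\mid\mathcal N)\to F(t)$ in probability. Bounded convergence gives

$$\mathbb P(T_{11}^*\le x,\,T_{12}^*\le y,\,T_2^*\le t)=\mathbb P(T_{11}^*\le x,\,T_{12}^*\le y)\,F(t)+o(1).$$

By Theorem 1 and the continuity of $F$, removing the stars changes both probabilities by $o(1)$, and $\mathbb P(T_2\le t)\to F(t)$. ∎

### S5. Proof of Theorem 3

At $K_0=K$, Theorem 1 gives $T=O_p(1)$, so $\mathbb P(T<t_n)\to1$.

For $K_0<K$ we use the pigeonhole argument of Lei (2016). Let $\mathcal N$ be typical, and consider any fit with $K_0$ labels for which $T<\infty$. Each community $k$ contains a set $S_k\subset\mathcal N$ of at least $cn/K^2$ nodes with a common estimated label. Two of these sets, $S_k$ and $S_{k'}$, share that label.

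Choose $l$ with $|P_{kl}-P_{k'l}|\ge\delta$. The matrix $\widehat{\mathbf M}$ takes a single value $p$ on $(S_k\cup S_{k'})\times S_l$. After exchanging $k$ and $k'$ if necessary, $|P_{kl}-p|\ge\delta/2$. On $S_k\times S_l$,

$$v(p)\widetilde B_{ij}-v(P_{kl})\widetilde B^*_{ij}=\frac{(P_{kl}-p)\,\mathbb I(i\ne j)}{\sqrt{n_1-1}}.$$

Evaluate the corresponding bilinear form at the normalized indicators of $S_k$ and $S_l$. Since $v\le1/2$,

$$\|\widetilde{\mathbf B}_{11}\|+\|\widetilde{\mathbf B}^*_{11}\|\ge\delta\,(cn/K^2-1)/\sqrt n .$$

With probability tending to one, $\mathcal N$ is typical and $\|\widetilde{\mathbf B}^*_{11}\|\le3$. On this event, simultaneously for all $K_0<K$,

$$T\ge n_1^{2/3}\big(\|\widetilde{\mathbf B}_{11}\|-2\big)\ge c\,n^{7/6}/K^2>t_n,$$

because $K^2=o(n^{1/3})$ and $t_n=O(n^{5/6})$. Hence $\mathbb P(\widehat K=K)\to1$. ∎

## References

Alon, N., M. Krivelevich, and V. H. Vu (2002). On the concentration of eigenvalues of random symmetric matrices. *Israel Journal of Mathematics 131*, 259–267.

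Bai, Z. D., B. Q. Miao, and G. M. Pan (2007). On asymptotics of eigenvectors of large sample covariance matrix. *The Annals of Probability 35*, 1532–1572.

Barlow, J. and J. Demmel (1990). Computing accurate eigensystems of scaled diagonally dominant matrices. *SIAM Journal on Numerical Analysis 27*, 762–791.

Benaych-Georges, F., A. Guionnet, and M. Maïda (2011). Fluctuations of the extreme eigenvalues of finite rank deformations of random matrices. *Electronic Journal of Probability 16*, 1621–1662.

Bickel, P. J. and P. Sarkar (2016). Hypothesis testing for automated community detection in networks. *Journal of the Royal Statistical Society, Series B 78*, 253–273.

Bloemendal, A., L. Erdős, A. Knowles, H.-T. Yau, and J. Yin (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electronic Journal of Probability 19*(33), 1–53.

Chen, K. and J. Lei (2018). Network cross-validation for determining the number of communities in network data. *Journal of the American Statistical Association 113*, 241–251.

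Demmel, J. and K. Veselić (1992). Jacobi's method is more accurate than QR. *SIAM Journal on Matrix Analysis and Applications 13*, 1204–1245.

Erdős, L., H.-T. Yau, and J. Yin (2012). Rigidity of eigenvalues of generalized Wigner matrices. *Advances in Mathematics 229*, 1435–1515.

Han, X., Y. X. R. Wang, Q. Yang, and X. Tong (2024). Individual-centered partial information in social networks. *Journal of Machine Learning Research 25*(230), 1–60.

Holland, P. W., K. B. Laskey, and S. Leinhardt (1983). Stochastic blockmodels: First steps. *Social Networks 5*, 109–137.

Hu, J., D. Chen, and J. Zhu (2026). From simple to composite perturbations: A unified decomposition framework for stochastic block models. *arXiv:2604.06445*.

Knowles, A. and J. Yin (2013). The isotropic semicircle law and deformation of Wigner matrices. *Communications on Pure and Applied Mathematics 66*, 1663–1749.

Lei, J. (2016). A goodness-of-fit test for stochastic block models. *The Annals of Statistics 44*, 401–424.

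Louart, C. (2022). Sharp bounds for the concentration of the resolvent in convex concentration settings. *arXiv:2201.00284*.

Pillai, N. S. and J. Yin (2014). Universality of covariance matrices. *The Annals of Applied Probability 24*, 935–1001.

Schnelli, K. and Y. Xu (2022). Convergence rate to the Tracy–Widom laws for the largest eigenvalue of Wigner matrices. *Communications in Mathematical Physics 393*, 839–907. arXiv:2102.04330.

Schnelli, K. and Y. Xu (2023). Convergence rate to the Tracy–Widom laws for the largest eigenvalue of sample covariance matrices. *The Annals of Applied Probability 33*, 677–725. arXiv:2108.02728.

Talagrand, M. (1996). A new look at independence. *The Annals of Probability 24*, 1–34.

Tao, T. and V. Vu (2011). Random matrices: Universality of local eigenvalue statistics. *Acta Mathematica 206*, 127–204.

Wang, Y. X. R. and P. J. Bickel (2017). Likelihood-based model selection for stochastic block models. *The Annals of Statistics 45*, 500–528.

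Watanabe, C. and T. Suzuki (2021). Goodness-of-fit test for latent block models. *Computational Statistics & Data Analysis 154*, 107090.

Zhu, X., X. Han, and Q. Yang (in press). Inference of community numbers in partial networks. *Statistica Sinica*. doi:10.5705/ss.202024.0305.
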